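# A SHORT PROOF OF THE LOWER CONVERGENCE OF APPROXIMATE SOLUTIONS TO VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a one-step proof of the theorem of Lignola and Morgan on the lower convergence of the $\varepsilon$-solutions ($\varepsilon>0$) of Minty variational inequalities. The setting is theirs: a sequentially compact convex set, a sequentially continuous pairing and continuously convergent operators. Their proof also uses, without stating it, the existence of a strict $\varepsilon$-solution. We show that this condition cannot be omitted and that it is automatic for monotone operators. Under it we obtain lower convergence with no closure operation and no countability assumption, and we deduce directly their stability theorem for optimization problems with variational inequality constraints.

## 1. Introduction.

Let $(U,\tau)$ be a topological space and $(V,\sigma)$ a real topological vector space, whose dual $V^*$ carries a vector topology $\sigma^*$. Continuity and compactness are always meant sequentially. Throughout the paper we assume that

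- the pairing $\langle\cdot,\cdot\rangle$ between $V^*$ and $V$ is continuous;
- $\Gamma\subset V$ is nonempty, closed, convex and compact;
- $\varepsilon>0$.

Given $F:U\times V\to V^*$ and $x\in U$, the approximate Minty problem is:

$(\widehat{\mathrm{VI}}_x)(\varepsilon)\qquad$ Find $y\in\Gamma$ such that $\langle F(x,z),y-z\rangle\le\varepsilon$ for all $z\in\Gamma$.

Its solution set is denoted by $\widehat T(x,\varepsilon)$. When $F$ is replaced by a perturbation $F_n$ we write $\widehat T_n(x,\varepsilon)$.

The main result of Lignola and Morgan [7, Theorem 3.1] states that if $F_n$ converges continuously to $F$ and $x_n\to x$, then
$$\widehat T(x,\varepsilon)\subset\overline{\liminf_{n\to+\infty}\widehat T_n(x_n,\varepsilon)}^{\,\mathrm{seq}},\tag{1}$$
and that the closure can be dropped when $V$ is first countable. From it they derive the stability of optimization problems constrained by $\widehat T$ [7, Theorem 4.1].

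These statements need a correction. The proof of relation (2) of [7] chooses a point which satisfies all the inequalities of $(\widehat{\mathrm{VI}}_x)(\varepsilon)$ strictly. Such a point may not exist, and then both theorems can fail (Examples 2.1 and 4.1). We therefore state this condition explicitly. It is exactly the condition on $F$ under which (1) holds for all continuously convergent perturbations (Theorem 3.1 and Proposition 3.2). It is automatic when $F(x,\cdot)$ is monotone (Proposition 2.1).

Moving a feasible point towards a strictly feasible one is a classical idea; see Hogan [5] and Robinson [11]. It is commonly used in two ways. In the first, followed in [7], one shows that strict solutions survive perturbation, shows that they are dense among all solutions, and then takes closures. In the second, which goes with error bounds such as that of [11], one estimates the violation of the constraints and a uniform margin at the strictly feasible point, and computes a step from these two numbers.

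Here we simply take the first feasible point of the segment, and one passage to the limit shows that it converges. No auxiliary multifunction, density lemma, diagonal argument or estimate is needed. The ingredients are the classical ones, but the proof is shorter and gives more than (1). The closure disappears in every $V$, and the approximating sequence converges in every vector topology, so the Banach space results of [7] need no separate argument.

Among related works, Goberna, López and Todorov [4] characterize the lower semicontinuity of linear inequality systems in $\mathbb R^n$ by the strong Slater condition, and our Proposition 3.2 is in the same spirit. Strict approximate solutions of vector quasi-variational problems are studied in [9].

Section 2 discusses strict solutions. Section 3 contains the main theorem, whose proof uses only a definition from Section 2. Section 4 gives the application. No result is quoted from [7].

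## 2. Approximate solutions for variational inequalities.

**Definition 2.1.** *A point $p\in\Gamma$ is a strict solution at $x$ if $\langle F(x,z),p-z\rangle<\varepsilon$ for all $z\in\Gamma$.*

The condition used implicitly in [7] is:

$(\mathrm S_x)\qquad$ If $\widehat T(x,\varepsilon)$ is nonempty, there is a strict solution at $x$.

It holds, for instance, whenever the exact Minty problem has a solution. Without it, $\widehat T(\cdot,\varepsilon)$ need not be lower semicontinuous.

**Example 2.1.** Let $U=[0,1]$, $V=\mathbb R^2$, $\Gamma=[-1,1]^2$ and $F(x,z)=(-\varepsilon z_1,\,x)$. For $y\in\Gamma$,
$$\max_{z\in\Gamma}\langle F(x,z),y-z\rangle=\varepsilon(1+|y_1|)+x(1+y_2).$$
Hence
$$\widehat T(0,\varepsilon)=\{0\}\times[-1,1],\qquad \widehat T(x,\varepsilon)=\{(0,-1)\}\quad\text{for }x>0.$$
Taking $F_n=F$ and $x_n=1/n$, we see that (1) fails, and so does [7, Theorem 2.1]. The nonemptiness convention of [7, Remark 2.2] is respected, since $\overline y=(0,-1)$ satisfies $\langle F(x,\overline y),\overline y-z\rangle\le0$ for all $x\in U$ and $z\in\Gamma$.

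This cannot happen for monotone operators. The next proposition is a sequential form of a theorem of Minty [10] (see also [6]). We include a proof for completeness; its sum of squares is the one used by Brown and von Neumann [1] for symmetric games.

**Proposition 2.1.** *If $F(x,\cdot)$ is monotone and continuous on $\Gamma$, there is a strict solution at $x$.*

*Proof.* Put $\varphi(y,z)=\langle F(x,z),y-z\rangle$. This function is continuous on $\Gamma\times\Gamma$ and affine in $y$, and monotonicity means that $\varphi(y,z)+\varphi(z,y)\le0$.

Given $z_1,\dots,z_k\in\Gamma$, let $y$ minimize $\sum_i(\varphi(\cdot,z_i)^+)^2$ on their convex hull, and put $r_i=\varphi(y,z_i)^+$. Suppose that $r=\sum_i r_i>0$. The derivative of this sum of squares at $y$, towards the point $\sum_j r_jz_j/r$, is
$$\frac2r\sum_{i,j}r_ir_j\,\varphi(z_j,z_i)-2\sum_i r_i^2<0,$$
which contradicts minimality. So $\varphi(y,z_i)\le0$ for all $i\le k$.

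If there is no strict solution, we can therefore start from any $z_1\in\Gamma$ and choose recursively $y_k,z_{k+1}\in\Gamma$ with
$$\varphi(y_k,z_i)\le0\quad(i\le k),\qquad\varphi(y_k,z_{k+1})\ge\varepsilon.$$
Take a subsequence with $(y_{k_j},z_{k_j+1})\to(y,z)\in\Gamma\times\Gamma$. Then $\varphi(y,z)\ge\varepsilon$. But $\varphi(y_{k_{j+1}},z_{k_j+1})\le0$ for all $j$, so $\varphi(y,z)\le0$, a contradiction. $\square$

## 3. Approximate solutions under perturbations.

For subsets $A_n$ of a topological space, $\liminf_n A_n$ is the set of limits of sequences with $y_n\in A_n$ for large $n$. The set $\limsup_n A_n$ consists of the limits of sequences $y_k\in A_{n_k}$ with $n_1<n_2<\cdots$.

**Definition 3.1.** *Functions $G_n$ converge continuously to $G$ if $G_n(w_n)\to G(w)$ whenever $w_n\to w$.*

We need only the following local form of the continuous convergence of $F_n$ to $F$:

$(\mathrm C_x)\qquad F_n(x_n,z_n)\to F(x,z)$ whenever $x_n\to x$ in $U$ and $z_n\to z$ in $\Gamma$.

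This property passes to subsequences of $\{F_n\}_n$, since the missing terms of a sequence can be filled in with its limit $(x,z)$.

**Proposition 3.1.** *Assume $(\mathrm C_x)$. If $n_1<n_2<\cdots$, $x_k\to x$, $y_k\in\widehat T_{n_k}(x_k,\varepsilon)$ and $y_k\to y$, then $y\in\widehat T(x,\varepsilon)$.*

*Proof.* Since $\Gamma$ is closed, $y\in\Gamma$. For each $z\in\Gamma$, pass to the limit in $\langle F_{n_k}(x_k,z),y_k-z\rangle\le\varepsilon$. $\square$

We come to the main result.

**Theorem 3.1.** *Assume $(\mathrm C_x)$ and $(\mathrm S_x)$, and let $x_n\to x$. Then*
$$\widehat T(x,\varepsilon)\subset\liminf_{n\to+\infty}\widehat T_n(x_n,\varepsilon),$$
*where the lower limit may be taken in $\sigma$ or in any other vector topology on $V$.*

*Proof.* Let $y\in\widehat T(x,\varepsilon)$, let $p$ be a strict solution at $x$, and put $y(t)=(1-t)y+tp$. The set of $t\in[0,1]$ with $y(t)\in\widehat T_n(x_n,\varepsilon)$ is closed, being defined by inequalities affine in $t$. Let $t_n$ be its least element, or $1$ if it is empty. It suffices to show that $t_n\to0$, for then $y(t_n)\in\widehat T_n(x_n,\varepsilon)$ for large $n$, and $y(t_n)\to y$ in every vector topology.

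Otherwise, along a subsequence, $0<t_n\to 2s>0$. Since $y(t_n/2)\in\Gamma\setminus\widehat T_n(x_n,\varepsilon)$, there are $z_n\in\Gamma$ with
$$\langle F_n(x_n,z_n),\,y(t_n/2)-z_n\rangle>\varepsilon.$$
Along a further subsequence $z_n\to z\in\Gamma$, and in the limit we get the contradiction
$$\varepsilon\le(1-s)\langle F(x,z),y-z\rangle+s\,\langle F(x,z),p-z\rangle<\varepsilon.\qquad\square$$

The choice $F_n=F$ gives the corrected form of [7, Theorem 2.1].

**Corollary 3.1.** *If $F$ is continuous at the points of $\{x\}\times\Gamma$ and $(\mathrm S_x)$ holds, then $\widehat T(x,\varepsilon)\subset\liminf_n\widehat T(x_n,\varepsilon)$ whenever $x_n\to x$.*

Now let $V$ be a Banach space, with $\sigma$ the weak topology $w$ and $\sigma^*$ the norm topology. The pairing is continuous, because weakly convergent sequences are bounded. Proposition 3.1 and Theorem 3.1 then give the corrected form of Proposition 3.2 and Corollary 3.3 of [7], and of its Proposition 2.3 when $F_n=F$.

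**Corollary 3.2.** *In this setting, with $\Gamma$ weakly compact, assume $(\mathrm C_x)$ and $(\mathrm S_x)$, and let $x_n\to x$. Then $\widehat T_n(x_n,\varepsilon)$ converges to $\widehat T(x,\varepsilon)$ in the sense of Mosco:*
$$w\text{-}\limsup_{n\to+\infty}\widehat T_n(x_n,\varepsilon)\subset\widehat T(x,\varepsilon)\subset\|\cdot\|\text{-}\liminf_{n\to+\infty}\widehat T_n(x_n,\varepsilon).$$

**Remark 3.1.** If functions $G_n$ with values in $V^*$ converge continuously to $G$, then $G$ is continuous. Otherwise there are $w_k\to w$ and a closed neighbourhood $W$ of $G(w)$ with $G(w_k)\notin W$ for all $k$. Since $G_n(w_k)\to G(w_k)$ for each $k$, we can choose $n_1<n_2<\cdots$ with $G_{n_k}(w_k)\notin W$. This contradicts $G_{n_k}(w_k)\to G(w)$.

In particular, $(\mathrm C_x)$ makes $F(x,\cdot)$ continuous on $\Gamma$. By Proposition 2.1, *the assumption $(\mathrm S_x)$ can be deleted from Theorem 3.1, its corollaries and Theorem 4.1 below whenever $F(x,\cdot)$ is monotone on $\Gamma$.*

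The same remark shows that the operator $F$ of [7, Theorem 3.1] is continuous. The next proposition therefore shows that no weaker condition on $F$ can replace $(\mathrm S_x)$.

**Proposition 3.2.** *Let $F$ be continuous and suppose that $(\mathrm S_x)$ fails. Then $F_n=(1+1/n)F$ converges continuously to $F$, and (1) fails for $x_n=x$.*

*Proof.* The convergence is clear. A point $y\in\widehat T_n(x,\varepsilon)$ would satisfy $\langle F(x,z),y-z\rangle\le\varepsilon n/(n+1)$ for all $z\in\Gamma$, and so would be a strict solution. Hence every $\widehat T_n(x,\varepsilon)$ is empty, whereas $\widehat T(x,\varepsilon)$ is not. $\square$

## 4. Applications.

Let $f,f_n:U\times V\to[-\infty,+\infty]$. With $\inf\emptyset=+\infty$, put
$$\omega(x)=\inf_{y\in\widehat T(x,\varepsilon)}f(x,y),\qquad\widehat\alpha(\varepsilon)=\inf_{x\in U}\omega(x),\qquad\widehat M(\varepsilon)=\{x\in U:\omega(x)=\widehat\alpha(\varepsilon)\}.$$
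Define $\omega_n$, $\widehat\alpha_n(\varepsilon)$ and $\widehat M_n(\varepsilon)$ in the same way from $f_n$ and $\widehat T_n$.

The following theorem is the corrected form of [7, Theorem 4.1]. Its proof is the usual epiconvergence argument (compare [2], [3], [8]), written out in full.

**Theorem 4.1.** *Let $\rho$ be any vector topology on $V$, for instance $\sigma$. Assume that:*

1) *$(\mathrm C_x)$ and $(\mathrm S_x)$ hold for every $x\in U$;*
2) *$f(x,y)\le\liminf_n f_n(x_n,y_n)$ whenever $x_n\to x$ and $y_n\to y$ in $\sigma$;*
3) *for every $(x,y)\in U\times V$ there is a sequence $\overline x_n\to x$ such that $\limsup_n f_n(\overline x_n,y_n)\le f(x,y)$ whenever $y_n\to y$ in $\rho$.*

*Then:*

i) $\limsup_n\widehat M_n(\varepsilon)\subset\widehat M(\varepsilon)$;

ii) *if $U$ is compact,* $\lim_n\widehat\alpha_n(\varepsilon)=\widehat\alpha(\varepsilon)$.

*Proof.* Let $x\in U$ and $y\in\widehat T(x,\varepsilon)$, and take $\overline x_n$ from 3). Theorem 3.1 gives $y_n\to y$ in $\rho$ with $y_n\in\widehat T_n(\overline x_n,\varepsilon)$ for large $n$. Thus $\limsup_n\widehat\alpha_n(\varepsilon)\le f(x,y)$, and taking the infimum over $(x,y)$ gives
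$$\limsup_{n\to+\infty}\widehat\alpha_n(\varepsilon)\le\widehat\alpha(\varepsilon).\tag{2}$$

Next, if $n_1<n_2<\cdots$ and $x_k\to x$, then
$$\omega(x)\le\liminf_{k\to+\infty}\omega_{n_k}(x_k).\tag{3}$$
Indeed, let $c$ be a real number greater than the right-hand side. Along a subsequence there are $y_k\in\widehat T_{n_k}(x_k,\varepsilon)$ with $f_{n_k}(x_k,y_k)<c$, and by compactness we may assume that $y_k\to y$ in $\sigma$. Proposition 3.1 gives $y\in\widehat T(x,\varepsilon)$. Assumption 2), which passes to subsequences as $(\mathrm C_x)$ does, gives $f(x,y)\le c$. So $\omega(x)\le c$, which proves (3).

If $x_k\in\widehat M_{n_k}(\varepsilon)$ and $x_k\to x$, then (3) and (2) give $\omega(x)\le\widehat\alpha(\varepsilon)$. This proves i).

Finally, let $U$ be compact and $c>\liminf_n\widehat\alpha_n(\varepsilon)$. There are $n_1<n_2<\cdots$ and a convergent sequence $x_k\to x$ with $\omega_{n_k}(x_k)<c$. By (3), $\widehat\alpha(\varepsilon)\le\omega(x)\le c$. Together with (2), this proves ii). $\square$

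**Remark 4.1.** In the Banach setting of Corollary 3.2, taking for $\rho$ the norm topology gives the corrected form of [7, Corollary 4.1]. The compactness of $U$ is not repeated in that corollary, but it is needed for ii). To see this, take $U=\mathbb R$, $F_n=F=0$, $f=0$, and let $f_n(x,y)$ be $-1$ for $x=n$ and $0$ otherwise.

Both conclusions of Theorem 4.1 can fail without $(\mathrm S_x)$, even when all the feasible sets are nonempty.

**Example 4.1.** Take $U$, $V$ and $\Gamma$ as in Example 2.1, and let
$$F(x,z)=(-\varepsilon z_1,0),\qquad F_n(x,z)=(-\varepsilon z_1,1/n),\qquad f(x,y)=f_n(x,y)=-xy_2.$$
All the other assumptions hold. The computation of Example 2.1 gives $\omega(x)=-x$ and $\omega_n(x)=x$. Hence $\widehat M(\varepsilon)=\{1\}$ and $\widehat\alpha(\varepsilon)=-1$, while $\widehat M_n(\varepsilon)=\{0\}$ and $\widehat\alpha_n(\varepsilon)=0$ for every $n$.
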